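# Relay Node Placement for Sensor Nodes with Known Lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sensor nodes of a wireless sensor network run on batteries, and a sensor node that has expired no longer forwards packets for the others. In this paper, sensor nodes have communication range $r>0$ and known lifetimes, while relay nodes have range $R\ge r$ and do not expire. We ask for the fewest relay nodes, all placed at the outset, that keep the surviving sensor nodes connected at every moment. Equal lifetimes give the single-tiered problem of Lloyd and Xue. For arbitrary lifetimes, the existing network design methods have logarithmic approximation ratios. We present a polynomial time algorithm for sensor nodes in the plane whose ratio is an absolute constant, independent of the number of lifetimes and of $R/r$. We also prove that, unless P = NP, no constant ratio is possible in three dimensions, even when $R=r$.

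## 1. Introduction

Relay nodes are added to a wireless sensor network so that it stays connected for a long time without long transmissions by its sensor nodes. Lloyd and Xue [16] formulated two versions of this task. In the *single-tiered* version, sensors forward one another's packets. This saves relays, but the network may fall apart when the first battery runs out. In the *two-tiered* version, only relays forward packets. Such a network survives the loss of any sensors, but it may need many more relays.

Often the designer knows the order in which sensors will leave service, because batteries, sampling rates or mission lengths differ. It is then natural to rely on each sensor for exactly as long as it lives. We study how to place relays when this order is known.

### A. Earlier work

Lin and Xue [15] proved that single-tiered placement is NP-hard, already for $R=r$. For $R\ge r$, Lloyd and Xue [16] obtained a 7-approximation by placing relays along a minimum spanning tree (MST), and they gave a $(5+\epsilon)$-approximation for two tiers. Efrat *et al.* [11] improved these results to ratio 3.11 and to a polynomial time approximation scheme (PTAS), respectively. They also showed that the single-tiered problem has no PTAS when $R/r$ is part of the input, unless P = NP. For $R=r$, the MST algorithm has a constant ratio in every fixed dimension [17].

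Fault-tolerant placement [22] protects against a small number of arbitrary failures. Djenouri and Bagaa [10] let only a designated class of energy-rich sensors forward packets. In our problem every sensor forwards packets and every sensor eventually expires. We are not aware of earlier work on it.

Once relay positions are discretized, our problem becomes a *priority Steiner tree* problem, in which each terminal may use only links of sufficient priority. That problem has $O(\log n)$-approximation algorithms [5], [9]. In general graphs it is $\Omega(\log\log n)$-hard to approximate under a standard complexity assumption [7], and its natural linear program has a logarithmic integrality gap [12]. One could also connect the sensors in order of decreasing lifetime without looking ahead. For small $r=R$ this is the online Steiner tree problem. There the greedy ratio is $O(\log n)$ [13], and $\Omega(\log n/\log\log n)$ is unavoidable even in the plane [1].

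### B. The problem we study

In *lifetime-aware relay node placement* (LRNP), we seek a smallest set of relays such that, at all times, the living sensors are connected through relays and living sensors. With time reversed, this is also the problem of serving a network whose sensors are installed in planned phases. We prove two results.

- In the plane, LRNP has a polynomial time $O(1)$-approximation algorithm, for all lifetimes and all $R\ge r$. By [11], this is best possible up to the value of the constant, unless P = NP. Our constant is large and we do not evaluate it. For equal lifetimes, the algorithm of [11] remains preferable.
- In three dimensions, approximating LRNP within any constant factor is NP-hard, even for $R=r$.

The main difficulty comes from long connected sets of sensors that expire together. Such a set must be attached to longer-lived sensors. The attachment can be made anywhere along the set, and good choices let many sets share the same relays. We use a linear program to build a backbone that passes near each set. We then make the attachments along the boundaries of squares, chosen by solving a set cover problem with a planar structure.

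Several ingredients are borrowed. Mitchell [18] used a backbone and a grid graded by distance from it for tours of disjoint connected regions, where there are no lifetimes. We round penalties at a threshold as in [2], and we select representatives by filtering as in [14], [19]. Our counting argument for the set cover problem follows [3], [8]. The hardness proof uses wires of sensors as in [11] and superimposes several length scales, in the spirit of [7].

Section 2 defines the problem and collects background. Sections 3 and 4 treat the plane and three dimensions, and Section 5 concludes.

## 2. Problem Formulation and Background

### A. Known results that we use

For a vertex set $U$ of a graph $(V,E)$, let $\delta(U)$ be the set of edges with exactly one end in $U$. A family $\mathcal F$ of nonempty proper subsets of $V$ is *uncrossable* if, for all $U,U'\in\mathcal F$, it contains both $U\cap U'$ and $U\cup U'$, or both $U\setminus U'$ and $U'\setminus U$.

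*Theorem 2.1 (Williamson et al. [21]):* Let $\mathcal F$ be uncrossable. Suppose that for every $F\subseteq E$, the minimal sets $U\in\mathcal F$ with $\delta(U)\cap F=\emptyset$ can be found in polynomial time. Then one can find in polynomial time a set $F$ that meets $\delta(U)$ for all $U\in\mathcal F$. Moreover, $|F|\le2\xi(E)$ for every $\xi:E\to\mathbb R_{\ge0}$ that satisfies $\xi(\delta(U))\ge1$ for all $U\in\mathcal F$. □

In a set cover instance, the *trace* of an element on a subfamily consists of the sets of that subfamily that cover the element.

*Theorem 2.2 (Chan et al. [4], building on [20]):* Fix a constant $c$. Consider weighted set cover instances in which, for all $q$ and $j$, any $q$ sets have $O(qj^c)$ distinct traces of size at most $j$. A cover whose weight is $O(1)$ times the minimum weight of a fractional cover can be found in polynomial time. □

This algorithm is randomized, and it is derandomized in [4].

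*Theorem 2.3 (Chlebík and Chlebíková [6]):* For every constant $c$ there is a $B$ such that minimum dominating set is NP-hard to approximate within $c$ on graphs of degree at most $B$. □

### B. Lifetime-aware relay node placement

Let $\mathcal X$ be a set of $n$ sensors, identified with their locations. Two relays are *neighbors* if their Euclidean distance is at most $R$. Any other two nodes are neighbors if it is at most $r$. Relays may be placed anywhere, including on sensors. All input numbers are rational.

*Definition 2.1 (**LRNP**):* Let each sensor $x$ have a *lifetime* $\tau(x)$, and put $\mathcal X_t=\{x:\tau(x)\ge t\}$. A set $\mathcal Y$ of relays is *feasible* if, for every $t$, any two sensors of $\mathcal X_t$ are connected by a path of neighbors in $\mathcal X_t\cup\mathcal Y$. LRNP asks for a feasible set of minimum size, and OPT denotes this size. □

Only the order of the lifetimes matters, so we take them from $\{1,\dots,n\}$. We work in the plane until Section 4. There a relay has at most five sensor neighbors that are pairwise more than $r$ apart, since two of any six subtend an angle of at most $60^\circ$.

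Let $M_1$ and $M_2$ be the single-tiered and two-tiered optima of [16]. Clearly $M_1\le\mathrm{OPT}\le M_2$, and equal lifetimes give $\mathrm{OPT}=M_1$.

The other end is reached up to a constant factor. Let $P$ be a maximal set of sensors that are pairwise more than $r$ apart, suppose $|P|\ge2$, and let $P$ outlive all other sensors. Then $|P|\le5\,\mathrm{OPT}$. The relays that connect $P$ in an optimal solution, together with one relay on each point of $P$, form a two-tiered placement. Hence $M_2\le6\,\mathrm{OPT}$.

### C. Islands and ranks

Fix a sensor $x_0$ of maximum lifetime.

*Definition 2.2 (**Islands**):* An *island* is a connected component of the neighbor graph of some $\mathcal X_t$ that does not contain $x_0$ and whose sensors all have lifetime exactly $t$. The *rank* $\rho(x)$ is $2\tau(x)$ if $x$ lies in an island, and $2\tau(x)+1$ otherwise. An island has the rank of its sensors. It is *secured* if a path leads from it to a sensor of greater rank through relays and sensors of its own rank. □

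Let $k$ be the number of islands, and let $Z_t=\{x:\rho(x)\ge t\}$. An island of rank $i$ has no neighbor in $Z_i$ outside itself. In particular, sensors of different islands are more than $r$ apart.

*Lemma 2.1:* A set of relays is feasible if and only if every island is secured. Moreover, $k\le5\,\mathrm{OPT}$. □

PROOF. Given a feasible set and an island of lifetime $t$, follow a path from the island to $x_0$ at time $t$. Stopping at the first sensor of rank above $2t$ shows that the island is secured.

Conversely, suppose all islands are secured. We show by downward induction on rank that each sensor $x$ is connected to $x_0$ at time $\tau(x)$, and hence at all earlier times. A sensor in an island reaches a sensor of greater rank at that time. For any other sensor $x$, its component in $\mathcal X_{\tau(x)}$ contains $x_0$ or a sensor of greater lifetime. This completes the induction.

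Finally, every secured island has a relay neighbor, and a relay neighbors at most five islands. ■

## 3. Relay Node Placement in the Plane

In this section we present our algorithm and prove that its ratio is constant. We first describe the objects it uses. We assume $k\ge1$, since otherwise no relay is needed.

**Scaling.** Let $d$ be the $L_\infty$ distance, and let $D$ be the $d$-diameter of $\mathcal X$. Rescale so that $\max\{R,D/n\}=1$, and put $W=R\cdot\mathrm{OPT}$. Then

$$k\le10W.\tag{3.1}$$

For $R\ge1/2$ this follows from Lemma 2.1. Otherwise $D=n$, and a path between two farthest sensors gives $n\le(n+\mathrm{OPT})R\le n/2+W$, so $k\le n\le2W$.

**Chains.** To lay a *chain* on a segment of Euclidean length $\lambda$ is to place $\lceil\lambda/R\rceil+1$ evenly spaced relays on it, including its ends. Its *cost* is $\lambda+2$, and it has at most $(\lambda+2)/R$ relays. A single relay is a chain of length zero. Our goal is therefore a total cost of $O(W)$.

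Two nodes are *joined* if they are connected by a path whose interior nodes are all relays. Chains on intersecting segments are joined.

**The grid.** Translate $\mathcal X$ into $(0,n+1)^2$ so that no sensor has an integer coordinate. Let $(V,E)$ be the unit grid graph on $[-4(n+1),4(n+1)]^2$. Write $\hat x$ for a vertex nearest to $x$, and $\hat A=\{\hat x:x\in A\}$.

Let $\mathcal S$ be the family of squares $[is,(i+1)s]\times[js,(j+1)s]$ that contain a sensor, where $i,j$ are integers and $s$ is a power of two with $1\le s\le n$.

**Clusters.** For each rank $i$ that has islands, form a complete graph on those islands and one extra node $Z_{i+1}$. Each edge is a $d$-shortest segment between the two sets of sensors, weighted by its $d$-length. Run Kruskal's MST algorithm on this graph. *Stage* $\theta\ge0$ is the state after all edges of weight at most $\theta$ have been processed.

A *cluster* is a component that occurs during the run and does not contain the extra node. Single islands are clusters. We identify a cluster $C$ with its set of sensors, and we write $\rho(C)=i$. Its *penalty* $\pi(C)$ is the length of the interval of stages at which it is a component. We fix a sensor $c_C\in C$ and put $\Delta_C=\lfloor\operatorname{diam}_d C\rfloor+1$. There are at most $2k$ clusters, and any two are nested or disjoint.

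**The linear program.** Let $t$ range over $1,\dots,\rho(x_0)$. The variables are nonnegative: $\xi_t(e)$ for $e\in E$, $p_C$ for each cluster $C$, and $z_{C,t}$ for $t>\rho(C)$.

$$
\begin{aligned}
\text{minimize}\quad&\sum_t\xi_t(E)+\sum_C\pi(C)\,p_C\\
\text{subject to}\quad&p_C+\sum_{t>\rho(C)}z_{C,t}=1&&\text{for all }C,\\
&\xi_t(\delta(U))\ge z_{C,t}&&\text{whenever }\hat C\subseteq U\subseteq V\setminus\hat Z_t .
\end{aligned}\tag{3.2}
$$

Thus a cluster either pays its penalty or sends flow to sensors of greater rank, and each rank has its own capacities. Let $\Lambda$ be the optimal value.

For a cluster with $p_C\le1/2$, let $a_C$ and $b_C$ be the largest values of $t$ for which $\sum_{t'\ge t}z_{C,t'}$ is at least $1/3$ and at least $1/6$, respectively. Then $\rho(C)<a_C\le b_C$, and

$$\sum_{t\le a_C}z_{C,t}\ge\frac16,\qquad\sum_{a_C\le t\le b_C}z_{C,t}\ge\frac16,\qquad\sum_{t\ge b_C}z_{C,t}\ge\frac16.\tag{3.3}$$

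These three portions of the flow will pay for three different parts of the solution.

---

**Algorithm 1** LP-LRNP

INPUT: Sensors $\mathcal X$ in the plane, lifetimes $\tau$, and ranges $R\ge r>0$.

OUTPUT: A set $\mathcal Y$ of relays, given as a list of chains.

**step_1** Solve (3.2). Call the inclusion-minimal clusters with $p_C\le1/2$ *groups*. A component in a run of Kruskal's algorithm is *rich* if it contains a group or the extra node, and *poor* otherwise. Lay a chain on every MST edge that merges two components of which at least one is poor.

**step_2** The *drawing* $\Gamma(C)$ of a group is the union of its sensors, the segments between neighboring sensors of $C$, and the segments of step_1 with both ends in $C$. Fix an order of the groups by nondecreasing rank; "later" and "last" refer to this order. For each $C$ whose drawing meets that of a later group, place a relay at one such common point. The other groups are *active*.

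**step_3** Declare every sensor $x$ a *port* of *grade* $\rho(x)$. Process the active groups by nondecreasing $\Delta_C$. If no port of grade at least $a_C$ lies within $d$-distance $5\Delta_C$ of $c_C$, call $C$ an *anchor* and create a port of grade $b_C$ at $c_C$.

**step_4** Using Theorem 2.1, find $F\subseteq E$ that connects $\hat c_C$, for each anchor $C$, to $\hat x$ for some $x\in Z_{b_C}$. Lay chains on the edges of $F$ and on the segments $[c_C,\hat c_C]$ and $[\hat x,x]$.

**step_5** For each active group $C$, check whether some sensor of $C$ is within $d$-distance 12 of a port of grade above $\rho(C)$. If so, lay a chain between one such pair and make $C$ inactive.

**step_6** For $S\in\mathcal S$ of side $s$, let $g(S)$ be the highest grade of a port within $d$-distance $25s$ of its center. Say that $S$ *cuts* an active group $C$ if $\Gamma(C)$ meets both the interior of $S$ and its boundary $\partial S$. Say that $S$ *covers* $C$ if it cuts $C$ and either $g(S)>\rho(C)$ or $S$ cuts a later active group. Using Theorem 2.2 with side lengths as weights, choose squares that cover all active groups.

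**step_7** For each chosen square $S$, lay chains on its sides and from a corner to a port that defines $g(S)$. Place a relay at a point where $\partial S$ meets the drawing of the last active group that $S$ cuts, if any. For each active group $C$, take a chosen square $S$ covering it and place a relay at a point of $\partial S\cap\Gamma(C)$. Output all chains.

---

*Theorem 3.1:* For every planar instance of LRNP, Algorithm 1 computes in polynomial time a list of chains that form a feasible set $\mathcal Y$ with $|\mathcal Y|=O(\mathrm{OPT})$. The implied constant is absolute. □

The proof rests on six lemmas. The first compares the linear program with the optimum.

*Lemma 3.1:* $\Lambda=O(W)$. □

PROOF. Take an optimal placement. We may assume that it lies in $[0,n+1]^2$, since projection onto this square increases no distance. A *block* is a connected component of the neighbor graph on its relays. By optimality every block has a sensor neighbor, and we define its rank as the highest rank of such a neighbor. An island is *served* if it neighbors a block of greater rank.

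Let each served island select one such block. For each selected block, take a spanning tree of its neighbor graph. Add an edge to a neighboring sensor of each island that selected the block, and an edge to a neighboring sensor of the block's rank. This gives at most $k$ trees, of total length at most $R(\mathrm{OPT}+k)\le W+k$.

Put $\xi_t(e)=1$ if $e$ is a side of a closed unit cell that meets a tree whose block has rank $t$. A tree of length $\lambda$ meets $O(\lambda+1)$ cells, so $\sum_t\xi_t(E)=O(W)$ by (3.1).

If a cluster $C$ contains a served island, put $z_{C,t}=1$, where $t$ is the rank of the block selected by one such island. The sides of the cells meeting the corresponding tree connect $\hat C$ to $\hat Z_t$, so the cut constraints hold. For every other cluster put $p_C=1$. All remaining variables are zero.

It remains to bound the penalties. Fix a rank $i$ that has islands. A block $K$ of rank $i$ neighbors at most $5|K|$ islands of rank $i$. So there is a tree of length at most $6R|K|$ that spans $K$ and one sensor from each of them. Shortcutting a walk around this tree gives a path through these islands of length at most $12R|K|$. Let $H_i$ be the union of these paths, viewed as a graph on the islands of rank $i$. The graphs $H_i$ have total length at most $12W$.

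A path securing an island of rank $i$ alternates between islands of rank $i$ and blocks, and its last block has rank above $i$. Consider its first block of rank above $i$. The island preceding this block is served, and all earlier blocks have rank exactly $i$. Hence $H_i$ connects every island of rank $i$ to a served one.

Suppose that at stage $\theta$ exactly $\nu$ components are clusters without a served island. Contract each of them, and merge all other islands of rank $i$ into one node. Then $H_i$ becomes connected. Every edge leaving a component at stage $\theta$ is longer than $\theta$, so $H_i$ has at least $\nu$ edges longer than $\theta$. Integrating over $\theta$ shows that the penalties paid at rank $i$ are at most the length of $H_i$. ■

*Lemma 3.2:* The chains of step_1 have total $d$-length at most $2\Lambda$. Every drawing is connected. Every island of rank $i$ is connected, through these chains and islands of rank $i$, to a group of rank $i$ or to $Z_{i+1}$. □

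PROOF. No merge increases the number of poor components, and a merge that receives a chain decreases it. So the number of chains of $d$-length above $\theta$ is at most the number of poor components at stage $\theta$. A poor component $C$ contains no group, so $p_C>1/2$. Integration over $\theta$ bounds the total $d$-length by $\sum_{C\text{ poor}}\pi(C)\le2\Lambda$.

By induction over the merges, the chains connect each poor component, and in a rich component they connect each island to a group or to the extra node. By minimality, a group is a single island or the union of two poor components. Its drawing is therefore connected. ■

For an axis-parallel square $Q$ with integer corners and a positive integer $h$, let $Q^{+h}$ be $Q$ enlarged by $h$ on every side. Let $\xi_t[Q]$ be the sum of $\xi_t$ over the edges contained in $Q$. The $h$ vertex sets $V\cap Q^{+j}$, $0\le j<h$, have disjoint cuts that lie in $Q^{+h}$. Hence one of these sets $U$ satisfies

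$$V\cap Q\subseteq U\subseteq Q^{+h}\quad\text{and}\quad\xi_t(\delta(U))\le\xi_t[Q^{+h}]/h.\tag{3.4}$$

*Lemma 3.3:* The sum of $\Delta_C$ over all anchors is at most $6\Lambda$. □

PROOF. For an anchor $C$, let $Q_C$ and $Q'_C$ be the $d$-balls of radii $\Delta_C$ and $2\Delta_C$ about $\hat c_C$. For $x\in C$, the integer $d(\hat x,\hat c_C)$ is at most $\operatorname{diam}_dC+1$, so $\hat C\subseteq Q_C$.

If $\hat x\in Q'_C$ for a sensor $x$, then $d(x,c_C)\le3\Delta_C$, and so $\rho(x)<a_C$ by step_3. Thus $Q'_C$ misses $\hat Z_t$ for all $t\ge a_C$. By (3.2), (3.3) and (3.4),

$$\frac{\Delta_C}{6}\le\sum_{a_C\le t\le b_C}\Delta_C\,z_{C,t}\le\sum_{a_C\le t\le b_C}\xi_t[Q'_C].\tag{3.5}$$

Suppose that an anchor $A$ was processed before $C$ and that $Q'_A$ meets $Q'_C$. Then $d(c_A,c_C)\le4\Delta_C+1\le5\Delta_C$. Since $C$ became an anchor, $b_A<a_C$. Therefore no variable $\xi_t(e)$ occurs on the right side of (3.5) for two different anchors. Summing over the anchors proves the lemma. ■

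*Lemma 3.4:* In step_4, Theorem 2.1 yields a set $F$ with $|F|\le120\Lambda$. □

PROOF. Let $\mathcal F$ consist of the sets $U\subseteq V$ for which some anchor $C$, called a *witness*, has $\hat c_C\in U$ and $U\cap\hat Z_{b_C}=\emptyset$. An edge set makes the connections required in step_4 exactly when it meets $\delta(U)$ for all $U\in\mathcal F$. For any edge set $F$, the minimal members of $\mathcal F$ whose cuts it misses are the components of $(V,F)$ that belong to $\mathcal F$.

Let $U,U'\in\mathcal F$ have witnesses $C,C'$ with $b_C\ge b_{C'}$. Then $U\cup U'\in\mathcal F$, with witness $C$. If $\hat c_C$ or $\hat c_{C'}$ lies in $U\cap U'$, then $U\cap U'\in\mathcal F$. Otherwise both differences belong to $\mathcal F$. So $\mathcal F$ is uncrossable.

For an anchor $C$, let $J_C$ consist of the boundary of $Q_C$ and a straight grid path from $\hat c_C$ to that boundary. It has $9\Delta_C$ edges. Let $\xi$ be $6\sum_t\xi_t$ plus the indicator vectors of all the $J_C$. By Lemma 3.3, $\xi(E)\le60\Lambda$.

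Let $U\in\mathcal F$ have witness $C$. If $U$ omits a vertex of $J_C$, then $\delta(U)$ contains an edge of $J_C$. Otherwise $U$ contains the boundary vertices of $Q_C$, so $U^*=U\cup(V\cap Q_C)$ satisfies $\delta(U^*)\subseteq\delta(U)$. The set $U^*$ contains $\hat C$ and misses $\hat Z_t$ for all $t\ge b_C$. By (3.2) and (3.3), $\sum_t\xi_t(\delta(U^*))\ge1/6$. In both cases $\xi(\delta(U))\ge1$, and Theorem 2.1 applies. ■

*Lemma 3.5:* The set cover instance of step_6 has a fractional cover of weight at most $192\Lambda$. □

PROOF. Let $w_t(q)$ be the $d$-distance from a point $q$ to the nearest port of grade at least $t$. For $S\in\mathcal S$, write $s_S$ for its side and $3S$ for $S^{+s_S}$. Let $\mathcal S_t$ consist of the squares whose center $o$ satisfies $11s_S\le w_t(o)\le25s_S$. Define

$$\mu(S)=\frac6{s_S}\sum_{t:\,S\in\mathcal S_t}\xi_t[3S].$$

If $q\in3S$ and $S\in\mathcal S_t$, then $9s_S\le w_t(q)\le27s_S$. For fixed $q$ and $t$, this leaves at most two side lengths, and at most 16 squares of each. Hence $\sum_Ss_S\,\mu(S)\le6\cdot32\,\Lambda$.

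To see that $\mu$ is a fractional cover, let $C$ be active in step_6 and let $\rho(C)<t\le a_C$. Whether or not $C$ is an anchor, step_3 ensures $w_t(c_C)\le5\Delta_C$. Since $C$ remained active in step_5, every $x\in C$ satisfies

$$12\le w_t(x)\le6\Delta_C.$$

Choose the power of two $s$ with $12s\le w_t(x)<24s$. Then $1\le s\le\Delta_C/2$, which implies $s\le\Delta_C-1\le\operatorname{diam}_dC\le n$. Let $S_x\in\mathcal S$ be the square of side $s$ containing $x$. It belongs to $\mathcal S_t$, so $g(S_x)\ge t>\rho(C)$. Its interior contains $x$ but cannot contain all of $C$. Since $\Gamma(C)$ is connected, $S_x$ cuts $C$, and therefore covers it.

Apply (3.4) with $h=s_S$ to each distinct square $S$ among the $S_x$, $x\in C$. Let $U$ be the union of the resulting sets. It contains $\hat C$, because $\hat x\in S_x$. It misses $\hat Z_t$, because the sensors of $Z_t$ are at $d$-distance at least $9s_S$ from $3S$. By (3.2),

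$$z_{C,t}\le\xi_t(\delta(U))\le\sum_{S\in\mathcal S_t,\ S\text{ covers }C}\frac{\xi_t[3S]}{s_S}.$$

Summing over $t\le a_C$ and using (3.3) gives $\sum_{S\text{ covers }C}\mu(S)\ge1$. ■

*Lemma 3.6:* In the set cover instance of step_6, any $q$ squares have $O(qj^4)$ distinct traces of size at most $j$. □

PROOF. Let $\mathcal T$ be a family of $q$ squares, and assume $j\ge2$. The *cut-trace* of an active group is the set of squares of $\mathcal T$ that cut it. It differs from the trace only if the group is the last one cut by some square of $\mathcal T$. There are at most $q$ such groups, so it suffices to count cut-traces.

Move the sides of each square $S$ inward by $\eta/s_S$, where $\eta>0$ is small. Two squares of $\mathcal S$ are nested or have disjoint interiors, so the new boundaries are pairwise disjoint closed curves. For small enough $\eta$, the curve of $S$ meets $\Gamma(C)$ exactly when $S$ cuts $C$.

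By step_2, the drawings of active groups are pairwise disjoint. A group with cut-trace $\{S,S'\}$ has in its drawing an arc between the curves of $S$ and $S'$ whose interior avoids all curves of $\mathcal T$. Contracting each curve shows that the cut-traces of size two form a planar graph on $\mathcal T$. The same holds for every family of squares. In particular, no five squares have all their subsets as cut-traces, since $K_5$ is not planar.

Call two squares *close* if they lie in a common cut-trace of size at most $j$. Keep each square independently with probability $1/j$. A close pair becomes a cut-trace on the sample with probability at least $j^{-2}(1-1/j)^{j-2}\ge1/(3j^2)$. By planarity, the sample has at most $3q/j$ cut-traces of size two in expectation. So there are at most $9jq$ close pairs.

A close pair stays close in any subfamily containing it, and the bound applies to each subfamily. We can therefore list $\mathcal T$ so that each square is close to at most $18j$ subsequent squares. A nonempty cut-trace of size at most $j$ lies within the set formed by its first square and the subsequent squares close to it. By the Sauer–Shelah lemma, each such set of at most $18j+1$ squares contains $O(j^4)$ cut-traces. ■

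PROOF OF THEOREM 3.1: After step_4, a relay placed at a port of grade $t$ is joined to a sensor of $Z_t$. A relay placed on $\Gamma(C)$ is joined to a sensor of $C$, either directly or through a chain of step_1. So in step_2, step_5 or step_7, every group is joined to a sensor of greater rank or to a later group.

Each group is connected through its own sensors and chains. Backward induction along the order of the groups now shows that all islands in groups are secured. By Lemma 3.2 all islands are secured, and by Lemma 2.1 the output is feasible.

By Lemmas 3.2 and 3.4, the first five steps cost $O(\Lambda+k)$. By Lemmas 3.5 and 3.6 and Theorem 2.2, the chosen squares have total side length $O(\Lambda)$. In step_7 each chosen square costs $O(s_S)$ and each group costs $O(1)$. The total cost is $O(\Lambda+k)$, which is $O(W)$ by Lemma 3.1 and (3.1). Hence $|\mathcal Y|=O(W/R)=O(\mathrm{OPT})$.

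The grid has $O(n^2)$ edges, and $|\mathcal S|=O(n\log n)$. The constraints of (3.2) can be separated by minimum cut computations. So every step takes polynomial time. Listing the relays individually takes $O(\mathrm{OPT})$ further operations. ■

The analysis in [16] shows that, for equal lifetimes, only a constant factor is lost by dedicating each relay to one path between two sensors. The following example shows that this fails for LRNP.

Let $r=R=1$ and $n=2^h$. Place sensors at $(3i,0)$ for $1\le i\le n$. Give the $i$th sensor lifetime $j+1$, where $2^j$ is the largest power of two dividing $i$. One chain with fewer than $3n$ relays is feasible. With dedicated paths, for each $j<h$, each of the $n/2^{j+1}$ sensors of lifetime $j+1$ needs a path to a sensor that lives at least as long. This path has at least $3\cdot2^j-1\ge2^{j+1}$ relays. Each path is counted at most twice, so at least $\frac12n\log_2n$ relays are needed.

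## 4. Relay Node Placement in Three Dimensions

Definition 2.1 applies unchanged to sensors and relays in $\mathbb R^3$. With equal lifetimes and $R=r$, the MST algorithm still has a constant ratio there [17]. In this section we show that Theorem 3.1 does not extend to this setting.

*Theorem 4.1:* For every constant $\alpha$, it is NP-hard to approximate LRNP in $\mathbb R^3$ within $\alpha$, even when $r=R=1$. □

We reduce from dominating set. Let $H$ be a connected graph on $\{1,\dots,N\}$, $N\ge3$, with degree at most a constant $B$. Its domination number $\gamma$ is at least $N/(B+1)$. Greedily color its vertices with colors $1,\dots,L$, where $L=B^2+1$, so that vertices at distance one or two get different colors. Put

$$\beta=2(B+1),\qquad\ell=3\beta^L,\qquad\theta_j=\ell/\beta^j\ \ (0\le j\le L),\qquad M=27N^6\ell.$$

Draw vertex $v$ at $P_v=(6N^2Mv,\ 6N^2Mv^2,\ Mv^3)$, and draw the edges as segments. Let $\Sigma_v$ be the union of the edges at $v$. All distances in this section are Euclidean.

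Divide each edge into equal pieces of length at most 1, and put sensors at their ends. These sensors form the *base*. They have *height* 0 and share the greatest lifetime.

Now let $v$ have color $j$, and let $z=i\theta_j$, where $0<i<\beta^j$ and $\beta\nmid i$. The *wire* $(v,z)$ is a copy of the base sensors on $\Sigma_v$, shifted by $(0,0,z)$. Its sensors have height $z$. Their lifetime depends only on $(j,i)$, is less than that of the base, and strictly decreases as $(j,i)$ increases lexicographically. For fixed $B$, the instance has polynomial size.

*Lemma 4.1:* Edges without a common endpoint are at least $9\ell$ apart. The heights of two sensors differ by at most twice their distance. □

PROOF. Four distinct points $(v,v^2,v^3)$ are affinely independent. The distance between the lines through two disjoint pairs of them is the absolute value of a nonzero integer determinant, divided by the norm of a cross product. That norm is at most $3N^6$. Our drawing stretches every direction by at least $M$, which proves the first claim.

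Sensors lying over edges without a common endpoint are thus at least $8\ell$ apart, while their heights differ by less than $\ell$. Any other two sensors lie over a plane through three points $P_u,P_v,P_w$. Write $(\zeta-u)(\zeta-v)(\zeta-w)=\zeta^3-e_1\zeta^2+e_2\zeta-e_3$. This plane is the graph of

$$f(x_1,x_2)=\frac{e_1x_2-e_2x_1}{6N^2}+Me_3.$$

The gradient of $f$ has norm at most 1, since $e_1\le3N$ and $e_2\le3N^2$. Both heights are values of $x_3-f(x_1,x_2)$, which is $\sqrt2$-Lipschitz. ■

Distinct heights differ by at least 3. Distinct wires of equal height belong to vertices of equal color, so they are at least $8\ell$ apart. Consequently, no sensor of a wire neighbors a sensor outside that wire.

Extend the height $h$ to all of $\mathbb R^3$ by $h(y)=\min_{x\in\mathcal X}\,(h(x)+2\|x-y\|)$. By Lemma 4.1 this agrees with the heights of the sensors, and it is 2-Lipschitz.

*Lemma 4.2:* $\mathrm{OPT}\le\ell\gamma$. □

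PROOF. For each vertex $w$ of a minimum dominating set, place relays at $P_w+(0,0,i)$ for $i=1,\dots,\ell$. Every $\Sigma_v$ contains such a point $P_w$. So every wire is connected to the base through relays alone. ■

*Lemma 4.3:* From any feasible $\mathcal Y$, one can compute in polynomial time a dominating set of size at most $6|\mathcal Y|/\ell+\gamma/2$. □

PROOF. For each wire, take a simple path from it to the base at the last time the wire is alive. The part from its last sensor in the wire to the next sensor is the wire's *exit*. The interior of an exit consists of one or more relays. The exits of a vertex are the exits of its wires.

By Lemma 4.1, the edges within distance $3\ell$ of a relay $y$ pairwise share endpoints. They form a star or a triangle, so some vertex $\varphi(y)$ dominates all their endpoints. (If there are no such edges, $\varphi(y)$ is arbitrary.) Thus $\varphi(y)$ dominates $v$ whenever $y$ is within $3\ell$ of $\Sigma_v$.

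Call $v$ *long* if one of its exits has at least $\ell$ relays, and let $Y_v$ be the first $\ell$ relays of one such exit. Take a maximal disjoint family of the sets $Y_v$. Let $D_0$ consist of $\varphi(y)$ for the first relay $y$ of each member. Then $|D_0|\le|\mathcal Y|/\ell$. If $v$ is long, then $Y_v$ shares a relay with some member. That relay is within $2\ell$ of $\Sigma_v$ and within $\ell$ of the member's first relay. Hence $D_0$ dominates all long vertices.

Now suppose that $v$ has color $j$ and is not long. Its exits stay within $2\ell$ of $\Sigma_v$, and none of them reaches another wire of the same height. At the last time $(v,z)$ is alive, the heights of all living sensors are multiples of $\theta_j$, and those above $z$ are multiples of $\theta_{j-1}$. So the exit of $(v,z)$ either descends by at least $\theta_j$, or ascends at least to the next multiple of $\theta_{j-1}$. Say that an exit *spans* all heights between those of its two ends.

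Consider an interval in $[0,\ell]$ between consecutive multiples of $\theta_{j-1}$. The wires of $v$ divide it into $\beta$ equal parts. Suppose the lowest of these wires with an ascending exit is the $i$th. Then the wires below it span parts $1,\dots,i-1$, and its own exit spans parts $i+1,\dots,\beta$. If no exit ascends, parts $1,\dots,\beta-1$ are spanned. In either case at most one part is missed.

Choose $u$ uniformly from $\{\frac12,\frac32,\dots,\ell-\frac12\}$, and let

$$D_u=\{\varphi(y):y\in\mathcal Y,\ |h(y)-u|\le2\}.$$

Its expected size is at most $5|\mathcal Y|/\ell$. The parts above have integer endpoints, so some exit of $v$ spans $u$ with probability at least $1-1/\beta$. Consecutive nodes on that exit differ in height by at most 2, so it has a relay $y$ with $|h(y)-u|\le2$. Then $D_u$ dominates $v$.

The expected number of vertices not dominated by $D_0\cup D_u$ is therefore at most $N/\beta\le\gamma/2$. Add these vertices to $D_0\cup D_u$, and return the smallest set obtained over all $u$. ■

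PROOF OF THEOREM 4.1: By Lemmas 4.2 and 4.3, an $\alpha$-approximation algorithm for these instances gives a dominating set of size at most $(6\alpha+\frac12)\gamma$ in polynomial time, for every fixed $B$. Disconnected graphs are handled one component at a time, and components with at most two vertices are solved directly. The ratio does not depend on $B$, so the theorem follows from Theorem 2.3. ■

## 5. Conclusions

We have studied relay node placement for sensor nodes with known lifetimes, a problem whose optimum lies between the single-tiered and two-tiered optima. In the plane it has a constant factor approximation algorithm, for arbitrary lifetimes and all $R\ge r$. In three dimensions it has none, unless P = NP. It remains open to obtain a small explicit ratio in the plane, preferably without linear programming, and to determine how the best ratio in three dimensions grows with the number of distinct lifetimes.
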